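# One-Message Differentially Private Frequency Estimation: A Lower Bound for Shared Randomness and an Exponential Saving from Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking one-hot vectors lets an untrusted server count items privately, but every report is as long as the domain. Sampling coordinates shortens the reports and brings back an error that grows with the population. We ask whether this is unavoidable when $n$ users, holding items from a domain of size $N$, share unlimited secret randomness, do not collude with the server, and send one $b$-bit message each. We consider information-theoretic $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$, $\delta\le\epsilon^2/n$, and $b$ at most a small constant times $\min\{N,\epsilon n\}$. We prove that every such protocol has worst-case root-mean-square count error $\Omega(\sqrt n/b)$. Two-stage sampling achieves $\tilde O(\sqrt{n/b})$ for constant $\epsilon$ once $b\ge C\log^3(n/\delta)$, and the gap of $\sqrt b$ remains open. For the same message lengths, users who share entanglement can achieve error
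$$\tilde O\left(\min\left\{\sqrt{N/(b\epsilon^2)},\ (n/(b\epsilon^2))^{1/3}\right\}\right)$$
with classical messages and a classical server. This rate is optimal up to logarithmic factors among all non-signaling protocols. For $n=N^3$, $\epsilon=1$ and $\delta=n^{-2}$, entangled users reach with $O(\log^3N)$ bits an accuracy for which shared randomness needs $\Omega(N/\log N)$ bits. The entangled protocol assumes noiseless operations and is not claimed to be computationally efficient.

## 1 Introduction

Online services want to know how many of their users hold each item, such as a web page, a word or a location, without learning what any one user holds. Differential privacy (DP) has two standard ways to do this. A trusted server can publish every count with error $O(1/\epsilon)$ [2]. If users instead randomize their reports independently, the error is of order $\sqrt n$ for constant $\epsilon$ [3], [4].

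Yang, Tjuawinata, Lam, Zhu and Zhao [1] take a middle route. Users additively share one-hot vectors among themselves and send the server masked reports. The adversary controls the server or some users, but never both. Since each report has $N$ entries, they add a second sampling stage in which a user reports only some coordinates. This saves communication and adds sampling variance proportional to $n$.

The question behind that design is whether short reports and small error can be had together. Without privacy, $\log N$ bits give the exact histogram, so any obstacle must come from privacy. The lower bounds known to us do not apply. They either let users collude with the server [3], [4], or require that the server learn nothing beyond the exact histogram [5], which coordinate sampling already violates.

In this work we give the users every advantage. They share arbitrary secret randomness for free, the decoder is arbitrary, and only the server's view has to be private. Let $\mathrm{Err}$ be the worst-case mean squared error of a single count, and put
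$$\Gamma=\min\left\{\frac{N}{b\epsilon^2},\ \Big(\frac{n}{b\epsilon^2}\Big)^{2/3}\right\},\qquad \Lambda=\ln\frac n\delta .$$
For $\epsilon\le1$, $\delta\le\epsilon^2/n$ and $C\Lambda^3\le b\le c\min\{N,\epsilon n\}$, we prove the following bounds on $\mathrm{Err}$ for one-message protocols. The lower bounds hold for smaller $b$ as well.

| Shared by the users | Lower bound | Upper bound |
|---|---|---|
| Secret randomness | $\Omega(n/b^2+\Gamma)$ | $O(\Lambda^2n/b+\Lambda^5\Gamma)$ |
| Entanglement | $\Omega(\Gamma)$ | $O(\Lambda^5\Gamma)$ |
| Any non-signaling correlation | $\Omega(\Gamma)$ | $O(\Lambda^5\Gamma)$ |

The first row answers the question negatively. At constant $\epsilon$, messages of polylogarithmic length improve on local DP by at most a polylogarithmic factor, however much randomness is shared. The second row shows that this barrier is specific to classical correlations, because entanglement removes the sampling term. The third row shows that no non-signaling resource does substantially better. In particular, in all three rows, $\mathrm{Err}=O(1/\epsilon^2)$ needs $\Omega(\min\{N,\epsilon n\})$ bits per user.

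The entangled protocol sums arbitrary unit vectors, so it also matters without privacy. With one sample each, $d^2$ machines estimate a bounded $d$-dimensional Gaussian mean at the centralized rate using $O(\log^2d)$ classical bits per machine. Classical machines need $\Omega(d)$ bits [13].

Section 2 fixes the model and the tools. Section 3 gives the protocols and Section 4 proves the lower bounds. Section 5 discusses earlier work and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Definition

User $i\in[n]$ holds $x_i\in[N]$. The histogram is $h=\sum_i e_{x_i}$, where $e_a$ is the one-hot vector of item $a$. We make the following assumptions.

- Each user sends one message $M_i\in\{0,1\}^b$ to the server, where $b\ge1$.
- There is public side information $Z$ of any size, independent of $x$.
- The server sees only $W=(Z,M_1,\dots,M_n)$ and outputs $\hat h(W)$. All parties are computationally unbounded.

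The error is $\mathrm{Err}=\max_x\max_a\mathbb E(\hat h_a-h_a)^2$.

**Definition 2.1.** A protocol is

- *classical* if $Z=z(R)$ and $M_i=f_i(x_i,R)$ for some random variable $R$ independent of $x$, which includes all private coins;
- *entangled* if the users share a quantum state, which may depend on $Z$ but not on $x$, and $M_i$ is the outcome of a measurement on part $i$ chosen according to $(x_i,Z)$;
- *non-signaling* if, for every $i$, the law of $(Z,M_{-i})$ given $x$ does not depend on $x_i$.

Classical and entangled protocols are non-signaling.

**Remark.** The classical model also covers free interaction among the users before they report, provided that any $n-1$ of them learn nothing about the remaining input. In that case the law of the user-to-user transcript does not depend on any $x_i$. Given the transcript, the users' coins are independent, and those of user $i$ depend only on $x_i$. So the transcript, with fresh coins, can serve as $R$. The protocol DPDS of [1] is of this kind. Protocols that trust some users not to collude with each other are not covered.

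Throughout, $|\cdot|$ is the Euclidean norm, entropies are in nats, and $c,C$ are positive absolute constants.

### 2.2 Differential Privacy

**Definition 2.2.** Laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A protocol is $(\epsilon,\delta)$-DP if this holds for the laws of $W$ on any two inputs that differ in one user.

We always take $0<\epsilon\le1$ and $0<\delta<1$.

**Proposition 2.1.** Consider two Gaussians with a common covariance whose means are at Mahalanobis distance at most $\epsilon/\sqrt{2\ln(2.5/\delta)}$. Apply the same randomized map to both, and then change each law by at most $\delta/8$ in total variation. The resulting laws are $(\epsilon,\delta)$-indistinguishable.

*Proof.* The Gaussians are $(\epsilon,\delta/2)$-indistinguishable [2, Theorem A.1], and post-processing preserves this. The last step adds at most $(1+e)\delta/8<\delta/2$. ∎

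**Lemma 2.1.** Let $X$ have law $\theta$ on $[K]$, and let the laws of $W$ given $X=a$ be pairwise $(\epsilon,\delta)$-indistinguishable. The posterior $p$ of $X$ given $W$ satisfies
$$\mathbb E|p-\theta|^2\le6\epsilon^2|\theta|^2+4\delta .$$

*Proof.* Write $p_a=\theta_aL_a$, where $L_a\in[0,1/\theta_a]$ is the likelihood ratio of $W$ given $X=a$ against the mixture. Each conditional law is indistinguishable from the mixture, so $\mathbb E(L_a-e^\epsilon)_+$ and $\mathbb E(e^{-\epsilon}-L_a)_+$ are at most $\delta$. Let $\tilde L_a$ be $L_a$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $\mathbb E(L_a-\tilde L_a)^2\le2\delta/\theta_a$, and
$$\mathbb E(L_a-1)^2\le2(e^\epsilon-1)^2+4\delta/\theta_a\le6\epsilon^2+4\delta/\theta_a .$$
Multiply by $\theta_a^2$ and sum. ∎

### 2.3 Estimation in Gaussian Noise

We write $G$ for a standard Gaussian vector independent of everything else.

**Proposition 2.2** (Guo, Shamai and Verdú [6]). If a random vector $U$ takes finitely many values, then
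$$\int_0^\infty\mathbb E\big|U-\mathbb E[U\mid\sqrt s\,U+G]\big|^2\,ds=2H(U).$$

**Lemma 2.2.** Let $X$ have law $\pi$ on $[K]$, and let $p$ be its posterior given $\sqrt s\,e_X+G$. Then $\mathbb E|p|^2\le e^{2s}|\pi|^2$.

*Proof.* Let $f_a$ be the density of the observation given $X=a$, and $\mathbb E_a$ the corresponding expectation. We have $\mathbb E_a[f_a/f_{a'}]\le e^{2s}$. By convexity of $t\mapsto1/t$,
$$\mathbb E|p|^2=\mathbb E\,p_X=\sum_a\pi_a^2\,\mathbb E_a\frac{f_a}{\sum_{a'}\pi_{a'}f_{a'}}\le\sum_a\pi_a^2\sum_{a'}\pi_{a'}\mathbb E_a\frac{f_a}{f_{a'}}\le e^{2s}|\pi|^2. \qquad ∎$$

## 3 Proposed Solution

We first put two-stage sampling in one-message form, as a classical baseline. We then give the entangled protocol, and finally extend both to large domains.

### 3.1 Two-Stage Sampling with Shared Randomness

The baseline follows the coordinate sampling of [1] and [7]. A Hadamard transform spreads the sampling error evenly over the items. Added noise gives privacy on every data set. Let the domain size $K$ and the block size $d\le K$ be powers of two, and let $F$ be a $K\times K$ Hadamard matrix. Put
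$$s^2=8d\ln(2.5/\delta)/\epsilon^2,\qquad L=\lceil1+s\sqrt{8d/\delta}\,\rceil,\qquad q=2(n+L)+1 .$$

**Algorithm 1: Masked two-stage sampling**

1. *[Public]* Split the rows of $F$ uniformly at random into blocks of size $d$. Give each user an independent uniform block.
2. *[Shared secretly]* For each row $j$ that has a user, round a sample of $\mathcal N(0,s^2)$ to an integer $\zeta_j$, and replace it by $0$ if $|\zeta_j|>L$. Give the users of row $j$ uniform additive shares $z_{ij}\in\mathbb Z_q$ of $\zeta_j$.
3. *[User $i$]* Send $F_{j,x_i}+z_{ij}\bmod q$ for each row $j$ of the assigned block.
4. *[Server]* Recover each row sum $y_j\in[-n-L,n+L]$, with $y_j=0$ for unused rows. Output $\hat h_a=d^{-1}\sum_jF_{ja}y_j$.

**Lemma 3.1.** Algorithm 1 is $(\epsilon,\delta)$-DP, uses $O(d\log(2nd/(\epsilon\delta)))$ bits per user, and has
$$\mathrm{Err}=O\Big(\frac nd+\frac{K\ln(2/\delta)}{d\epsilon^2}\Big).$$

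*Proof.* The messages are uniform subject to their row sums. One user affects $d$ sums, with Euclidean sensitivity $2\sqrt d$. By Chebyshev's inequality, truncation alters one of these sums with probability at most $\delta/8$. Proposition 2.1 gives privacy.

Given the partition, the users' contributions to $\hat h_a$ are independent and unbiased. A contribution equals $1$ if $x_i=a$. Otherwise it is an average of $d$ signs drawn without replacement from a balanced list, so its second moment is at most $1/d$. The noise is symmetric and adds variance $O(Ks^2/d^2)$. ∎

### 3.2 Entangled Aggregation

Now let user $i$ hold any $v_i\in\mathbb R^d$ with $|v_i|\le1$, where $n,d\ge2$. Fix $0<\beta\le\delta/8$ and $k\ge\ln(n/\beta)$. Put
$$\alpha^2=\frac{\epsilon^2}{12\ln(2.5/\delta)},\qquad \tau^2=\min\{n,\,2+d/k\},\qquad \Sigma=I_n-\Big(1-\frac{\tau^2}n\Big)\frac{\mathbf 1\mathbf 1^\top}n .$$
Then $\mathbf 1^\top\Sigma\mathbf 1=\tau^2$. The numbers
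$$A=(\Sigma^{-1})_{ii}-1=\frac1{\tau^2}-\frac1n,\qquad B=1-\Sigma_{ii}=\frac{1-\tau^2/n}{n}$$
lie in $[0,1/2)$, and $dA\le k$.

Our target is the correlated Gaussian mechanism (compare [8])
$$(\xi_1,\dots,\xi_n)\sim P_v=\mathcal N\big((\alpha v_i)_i,\ \Sigma\otimes I_d\big).$$
Every $\xi_i$ is noisy, but the noise nearly cancels in the sum. The difficulty is to convey $\xi_i$ in far fewer than $d$ bits without destroying the cancellation.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Each user's Hilbert space is $L^2(\gamma)$. Define the unit vector
$$\Psi_v=\sqrt{dP_v/d\gamma^n}\in L^2(\gamma)^{\otimes n}.$$
The state $\Psi_0$ consists of $d$ copies of the squeezed state used for distributed sensing in [9]. The translation
$$(T_wf)(y)=f(y-w)\,e^{\langle y,w\rangle/2-|w|^2/4}$$
is unitary on $L^2(\gamma)$, and $\Psi_v=(\bigotimes_iT_{\alpha v_i})\Psi_0$.

Let $\ell=\lceil k+1+2\ln(4n/\beta)\rceil$. Let $\mathcal P\subset L^2(\gamma)$ be the space of polynomials of degree at most $\ell$. Write $\Pi$ for its orthogonal projection and $D\le(d+1)^\ell$ for its dimension. Put $J=\lceil(2nD3^\ell/\beta)^2\rceil$. For a codebook $\mathbf c=(c_1,\dots,c_J)\sim\gamma^J$, define
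$$V_{\mathbf c}:\mathcal P\to\mathbb C^J,\quad V_{\mathbf c}f=J^{-1/2}(f(c_j))_{j\le J},\qquad \Theta_{\mathbf c}=V_{\mathbf c}^*V_{\mathbf c}.$$
Since $J\ge D$, the matrix $\Theta_{\mathbf c}$ is almost surely invertible. Hence $U_{\mathbf c}=V_{\mathbf c}\Theta_{\mathbf c}^{-1/2}$ is an isometry.

**Algorithm 2: Entangled aggregation**

1. *[Public]* Draw independent codebooks $\mathbf c_i=(c_{i,1},\dots,c_{i,J})\sim\gamma^J$ for $i\in[n]$.
2. *[Shared]* The users hold the state $\Psi_0$.
3. *[User $i$]* Apply $T_{\alpha v_i}$ and measure $\{\Pi,I-\Pi\}$. On the second outcome send $\bot$. On the first, apply $U_{\mathbf c_i}$, measure in the standard basis, and send the outcome $M_i\in[J]$.
4. *[Server]* Output $\alpha^{-1}\sum_ic_{i,M_i}$, or $0$ if some message is $\bot$.

The first lemma shows that each user's part of the state lies almost entirely in $\mathcal P$.

**Lemma 3.2.** For all $v$ and $i$, we have $\|(I-\Pi)_i\Psi_v\|\le\beta/(4n)$, where the subscript indicates the tensor factor acted on.

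*Proof.* Let $w_j$ be the squared norm of the component of $\Psi_v$ of Hermite degree $j$ in the variables of user $i$. Put $g(z)=\sum_jw_jz^j$. The state is a product over the $d$ coordinates, so $g$ is a product of $d$ factors.

Consider one factor, with state $\psi$ on $\mathbb R^n$. Let $\mu$ be the corresponding coordinate of $\alpha v_i$. For $0\le z<1$ put $t=(z-1)/2$. By Mehler's formula the factor equals
$$\mathbb E\,\psi(S+\Delta e_i)\,\psi(S-\Delta e_i),$$
where $\Delta\sim\mathcal N(0,-t)$, $S_i\sim\mathcal N(0,1+t)$, and the other coordinates of $S$ are standard Gaussian, all independent.

The function $\ln\psi$ is quadratic with $\partial_i^2\ln\psi=-A/2$. So the integrand is $\psi(S)^2e^{-A\Delta^2/2}$, and $\mathbb Ee^{-A\Delta^2/2}=(1-tA)^{-1/2}$. Next, $\mathbb E\psi(S)^2$ is the mean, under $\mathcal N(\mu,1-B)$, of the density ratio of $\mathcal N(0,1+t)$ to $\mathcal N(0,1)$. This Gaussian integral equals
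$$(1+tB)^{-1/2}\exp\frac{t\mu^2}{2(1+tB)}.$$
Multiplying the $d$ factors gives
$$g(z)=(1-tA)^{-d/2}(1+tB)^{-d/2}\exp\frac{t\alpha^2|v_i|^2}{2(1+tB)} .$$
As $A,B<1/2$, the right side is analytic on a neighborhood of $|z|\le3$. The identity therefore holds at $z=3$, where
$$g(3)\le(1-A)^{-d/2}e^{\alpha^2/2}\le e^{dA+1}\le e^{k+1}.$$
Thus $\sum_{j>\ell}w_j\le3^{-\ell}e^{k+1}\le(\beta/(4n))^2$. ∎

Define the *planted view* as follows. Draw $\xi\sim P_v$ and independent uniform indices $M_i\in[J]$. Set $c_{i,M_i}=\xi_i$, and draw all other codewords independently from $\gamma$.

**Lemma 3.3.** For every $v$, the server's view in Algorithm 2 is within total variation $\beta$ of the planted view.

*Proof.* Define two maps from $L^2(\gamma)$ to $L^2(\gamma^J;\mathbb C^J\oplus\mathcal P^\perp)$:
$$(\mathcal Uf)(\mathbf c)=\big(U_{\mathbf c}\Pi f,\ (I-\Pi)f\big),\qquad (\mathcal Vf)(\mathbf c)=\big(J^{-1/2}(f(c_j))_{j\le J},\ 0\big).$$
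Both are isometries. In each tensor factor, measure the codebook and the index, reading the summand $\mathcal P^\perp$ as $\bot$.

On $\mathcal U^{\otimes n}\Psi_v$ this produces the real view. Indeed, $f\mapsto(\mathcal Uf)(\mathbf c)$ is an isometry for almost every fixed $\mathbf c$. So the codebooks have their prescribed law, and given them the measurement is that of Step 3.

On $\mathcal V^{\otimes n}\Psi_v$ the outcome has density $J^{-n}\Psi_v(c_{1,M_1},\dots,c_{n,M_n})^2$ with respect to $\gamma^{Jn}$ times counting measure. This is the planted view.

The total variation between the outcomes is at most the distance between these two unit vectors, which we now bound. Gaussian hypercontractivity gives $\mathbb Ef^4\le9^\ell(\mathbb Ef^2)^2$ for real $f\in\mathcal P$ [12]. In a real orthonormal basis, $\Theta_{\mathbf c}$ therefore has mean $I$, and each entry has variance at most $9^\ell/J$. Also
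$$\|U_{\mathbf c}-V_{\mathbf c}\|=\|I-\Theta_{\mathbf c}^{1/2}\|\le\|I-\Theta_{\mathbf c}\|_F .$$
It follows that $\|(\mathcal U-\mathcal V)\Pi\|\le D3^\ell/\sqrt J\le\beta/(2n)$. Replacing one factor at a time and using Lemma 3.2,
$$\|(\mathcal U^{\otimes n}-\mathcal V^{\otimes n})\Psi_v\|\le\sum_i\Big(\frac\beta{2n}+2\|(I-\Pi)_i\Psi_v\|\Big)\le\beta. \qquad ∎$$

**Theorem 3.1.** Let $n,d\ge2$, $0<\beta\le\delta/8$ and $k\ge\ln(n/\beta)$. On inputs in the unit ball of $\mathbb R^d$, Algorithm 2 is $(\epsilon,\delta)$-DP and uses $O(k\log d)$ bits per user. Its output is within total variation $\beta$ of $\mathcal N(\sum_iv_i,\sigma^2I_d)$, where
$$\sigma^2\le12\,(2+d/k)\ln(2.5/\delta)/\epsilon^2 .$$

*Proof.* **Privacy analysis.** Changing one $v_i$ moves the mean of $P_v$ by squared Mahalanobis distance at most $4\alpha^2(1+A)\le6\alpha^2$. The planted view is a randomized function of $\xi$. Lemma 3.3 and Proposition 2.1 give privacy.

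**Utility analysis.** In the planted view the output is $\alpha^{-1}\sum_i\xi_i$. This is Gaussian with mean $\sum_iv_i$ and covariance $(\tau^2/\alpha^2)I_d$.

**Complexity analysis.** A message takes $J+1$ values. Since $\ell=O(k)$, we have $\log J=O(k\log d)$. ∎

**Corollary 3.1.** Let $d\ge2$ and $d^2\le n\le e^d$. Suppose that each of $n$ machines holds one independent sample from $\mathcal N(\theta,I_d)$, where $\theta\in[-1,1]^d$. There is an entangled one-message protocol with $O(\log n\log d)$ bits per machine and $\mathbb E|\hat\theta-\theta|^2=O(d/n)$.

*Proof.* Divide each sample by $5\sqrt d$, and replace it by $0$ if it lies outside the unit ball. By Gaussian concentration, some sample is replaced with probability at most $ne^{-9d/2}\le1/n$. Apply Theorem 3.1 with $\epsilon=1$, $\delta=1/2$, $\beta=1/(16n)$ and $k=\ln(n/\beta)$, so that $\sigma^2=O(d)$. Multiply the output by $5\sqrt d/n$ and project onto the cube. The risk is at most $d/n+25d^2\sigma^2/n^2+8d/n=O(d/n)$. ∎

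In the same setting, classical $b$-bit messages give minimax risk $\Omega(d^2/(n\min\{b,d\}))$ [13]. That bound is proved against a fixed prior, so it allows shared randomness.

### 3.3 Arbitrary Domain Sizes

We use hashing and medians, as in [14]. Define
$$K^*=\min\{N,\lceil(n^2b\epsilon^2)^{1/3}\rceil\}.$$
If $b\le\min\{N,\epsilon n\}$, then
$$b\le K^*\le n,\qquad 1\le\Gamma\le\frac{K^*}{b\epsilon^2}\le2\Gamma,\qquad \frac{n^2}{(K^*)^2}\ge\frac\Gamma4 . \tag{1}$$
If moreover $K^*<N$, then $n^2/(K^*)^2\le\Gamma$.

**Theorem 3.2.** Suppose $C\Lambda^3\le b\le\min\{N,\epsilon n\}$ and $n\ge 2$. There is an entangled $(\epsilon,\delta)$-DP protocol with $b$-bit messages and $\mathrm{Err}=O(\Lambda^5\Gamma)$. There is a classical one with $\mathrm{Err}=O(\Lambda^2n/b+\Lambda^5\Gamma)$.

*Proof.* Run $t=\lceil12\ln n\rceil$ independent copies of a base protocol on $K^*$ items. Each copy has privacy $(\epsilon/t,\delta/t)$ and uses at most $b/t$ bits. In each copy, items are first mapped to $[K^*]$ by a fresh public random function, or by the identity if $K^*=N$. Privacy follows by composition.

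For the entangled base, use Theorem 3.1 on one-hot vectors with $\beta=\delta/(8tn^2)$ and $k=\Theta(b/\Lambda^2)$, and clip the counts to $[0,n]$. The lower bound on $b$ ensures $k\ge\ln(n/\beta)$. By (1), each count has mean squared error $\nu=O(\Lambda^5\Gamma)$.

For the classical base, pad $K^*$ to a power of two and use Lemma 3.1 with $d=\Theta(b/\Lambda^2)$. This gives $\nu=O(\Lambda^2n/b+\Lambda^5\Gamma)$.

Estimate $h_a$ by the median of its $t$ bucket counts, clipped to $[0,n]$. The expected number of users with other items in the bucket of $a$ is at most $\sqrt\Gamma$. By Markov's inequality, each copy is within $10\sqrt\Gamma+\sqrt{10\nu}$ of $h_a$ with probability at least $0.8$. The median fails this bound with probability at most $e^{-0.18t}\le n^{-2}$. Hence $\mathrm{Err}=O(\Gamma+\nu+1)$. ∎

## 4 Lower Bounds

### 4.1 Shared Randomness

**Theorem 4.1.** Let $\epsilon\le1$, $\delta\le1/n$ and $b\le c\min\{N,n\}$. Every classical $(\epsilon,\delta)$-DP protocol with $b$-bit messages has $\mathrm{Err}\ge cn/b^2$.

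In a classical protocol, the message that a user would have sent on another input is well defined. Averaging the decoder over both messages removes that user's share of the error. The share can be small only if switching messages moves the estimate by nearly a difference of two one-hot vectors. The next lemma shows that, from a typical point of a set of size $2^b$, such moves can involve only $O(b)$ coordinates.

**Lemma 4.1.** Let $U$ be a random vector in $\mathbb R^K$ with finite support $S$. There are functions $g_1,\dots,g_K:S\to[0,\infty)$ with $\sum_a\mathbb Eg_a(U)=8H(U)$ such that
$$(u_a-w_a)^2\le|u-w|^2\,\big(g_a(u)+g_a(w)\big)\qquad\text{for all }u,w\in S,\ a\in[K].$$

*Proof.* Let $m_s(y)=\mathbb E[U\mid\sqrt s\,U+G=y]$, and define
$$\rho_a(u,s)=\mathbb E\big(m_s(\sqrt s\,u+G)_a-u_a\big)^2,\qquad g_a(u)=4\int_0^\infty\rho_a(u,s)\,ds .$$
Proposition 2.2 gives the stated sum.

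Let $u\ne w$ and $s\le|u-w|^{-2}$. By Pinsker's inequality, the laws of $\sqrt s\,u+G$ and $\sqrt s\,w+G$ have a common part of mass at least $1/2$. Every real $r$ satisfies $(r-u_a)^2+(r-w_a)^2\ge(u_a-w_a)^2/2$. Therefore
$$\rho_a(u,s)+\rho_a(w,s)\ge(u_a-w_a)^2/4 .$$
Integrate over $0\le s\le|u-w|^{-2}$. ∎

*Proof of Theorem 4.1.* Let $K=C_0b$, where $C_0$ is a large integer fixed below. For small $c$ we have $K\le\min\{N,n\}$. Restrict all histograms and estimates to their first $K$ coordinates. Draw $x,x'$ independently and uniformly from $[K]^n$. Using the same $R$, put
$$M_i=f_i(x_i,R),\qquad M_i'=f_i(x_i',R),\qquad Q=\hat h(Z,M)-h(x).$$
We may assume $\mathbb E|Q|^2<\infty$.

Let $\mathsf s_i$ be the operator that exchanges $x_i$ and $x_i'$. These operators are commuting, measure-preserving involutions. So the operators $(1+\mathsf s_i)/2$ are commuting orthogonal projections in $L^2$. For $T\subseteq[n]$ let $Q_T=\prod_{j\in T}\frac{1+\mathsf s_j}2\,Q$. For $i\notin T$,
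$$\mathbb E|Q_T|^2=\mathbb E|Q_{T\cup\{i\}}|^2+\tfrac14\,\mathbb E|Q_T-\mathsf s_iQ_T|^2 . \tag{2}$$
We show that if $|T|<n/(2b)$, then the last term is at least $1/8$ for some $i\notin T$.

*Step 1: some user stays hidden.* Mutual information is at most the corresponding $\chi^2$-divergence. Hence Lemma 2.1 gives $I(x_i;W\mid x_{-i})\le6+4K\delta\le10$. The inputs are independent, so
$$I(x;W)\le\sum_iI(x_i;W\mid x_{-i})\le10n .$$
The second messages $M_T'$ have $|T|b<n/2$ bits in total. Using independence again,
$$\sum_iI(x_i;W,M_T')\le I(x;W,M_T')\le11n .$$
Since $|T|<n/2$, we can fix $i\notin T$ with $I(x_i;W,M_T')\le22$.

*Step 2: the averaged decoder.* Let $\mathcal C=(Z,M_{-i},M_T')$. For $m\in\{0,1\}^b$, put $m$ in position $i$ and average $\hat h$ over the $2^{|T|}$ choices of $M_j$ or $M_j'$ for $j\in T$. Call the result $\varphi(m)$. The whole table $\varphi$ is determined by $\mathcal C$. With $U=\varphi(M_i)$ and $U'=\varphi(M_i')$,
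$$Q_T-\mathsf s_iQ_T=(U-U')-(e_{x_i}-e_{x_i'}). \tag{3}$$
The exchange $\mathsf s_i$ fixes $\mathcal C$, so $U$ and $U'$ have the same conditional law given $\mathcal C$. This law has at most $2^b$ atoms. Apply Lemma 4.1 to it. The resulting functions depend on $\mathcal C$ and satisfy $\sum_a\mathbb Eg_a(U)\le8b\ln2\le6b$.

*Step 3: the inputs avoid the heavy coordinates.* The item $x_i'$ is uniform and independent of $(\mathcal C,M_i)$. By Markov's inequality,
$$\Pr[g_{x_i'}(U)>1/8]\le q,\qquad q=48b/K=48/C_0 .$$
The pair $(\mathcal C,M_i)$ is exactly $(W,M_T')$. So the law of $(x_i,\mathcal C,M_i)$ has relative entropy at most $22$ from that of $(x_i',\mathcal C,M_i)$. Data processing, applied to the indicator of the event above, gives
$$\Pr[g_{x_i}(U)>1/8]\le\frac{22+\ln2}{\ln(1/q)} .$$
Applying $\mathsf s_i$ gives the corresponding two bounds for $U'$. Choose $C_0$ so that $1/C_0+2q+46/\ln(1/q)\le1/2$. Then, with probability at least $1/2$, we have $x_i\ne x_i'$ and all four numbers $g_{x_i}(U)$, $g_{x_i'}(U)$, $g_{x_i}(U')$, $g_{x_i'}(U')$ are at most $1/8$.

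*Step 4: the user contributes error.* On this event put $\Delta=U-U'$ and $v=e_{x_i}-e_{x_i'}$. Lemma 4.1 gives
$$\langle\Delta,v\rangle^2\le2(\Delta_{x_i}^2+\Delta_{x_i'}^2)\le|\Delta|^2 .$$
Consequently $|\Delta-v|^2\ge|\Delta|^2-2|\Delta|+2\ge1$. By (3), the last term of (2) is at least $1/8$.

Start from $T=\emptyset$ and add users in this way until $|T|\ge n/(2b)$. Summing (2) gives $\mathbb E|Q|^2\ge n/(16b)$. As $\mathbb E|Q|^2\le K\cdot\mathrm{Err}$, we conclude that $\mathrm{Err}\ge n/(16C_0b^2)$. ∎

**Corollary 4.1.** Let $n=N^3$, $\epsilon=1$ and $\delta=n^{-2}$, with $N$ large. An entangled $(\epsilon,\delta)$-DP protocol with $O(\log^3N)$-bit messages has $\mathrm{Err}=O(N\log^2N)$. Every classical $(\epsilon,\delta)$-DP protocol with this error needs $b=\Omega(N/\log N)$.

*Proof.* Use Theorem 3.2 with $b=\lceil C\Lambda^3\rceil$, and then Theorem 4.1. ∎

*Discussion.* The proof needs $M_i$ and $M_i'$ to exist together, which fails for incompatible quantum measurements. Theorem 4.1 is thus a Bell-type inequality for private protocols, and Algorithm 2 violates it. One factor of $b$ in the theorem comes from Lemma 4.1. The other comes from Step 1, which can afford only $O(n/b)$ second messages. We do not know whether this second factor can be removed.

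### 4.2 Arbitrary Non-Signaling Correlations

**Theorem 4.2.** Let $\epsilon\le1$, $\delta\le\epsilon^2/n$ and $b\le c\min\{N,\epsilon n\}$. Every non-signaling $(\epsilon,\delta)$-DP protocol with $b$-bit messages has $\mathrm{Err}\ge c\,\Gamma$.

The proof begins with a fingerprinting identity, as in [15]. We then use Proposition 2.2 to find an estimator that changes little when one message is withheld.

*Proof.* Let $K=K^*$. Taking $c$ small makes $K/b$ larger than any given constant. By (1), $\delta\le\epsilon^2/K$, and it suffices to prove
$$\mathrm{Err}=\Omega\big(\min\{n^2/K^2,\ K/(b\epsilon^2)\}\big).$$
So assume $\mathrm{Err}\le n^2/(4K^2)$.

Draw $\theta$ uniformly from the probability simplex on $[K]$, and draw the inputs independently from $\theta$. We work in $\mathbb R^K$. For this prior,
$$\mathbb E|\theta|^2=\frac2{K+1},\qquad \mathbb E[\theta\mid x]=\frac{h+\mathbf 1}{n+K}.$$
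For $s>0$ let $Y=\sqrt s\,h+G$ and $W_i=(Z,M_{-i})$. Define
$$\phi=\mathbb E[h\mid W,Y],\quad \phi_i=\mathbb E[h\mid W_i,Y],\quad r=\mathbb E|h-\phi|^2,\quad d_i(s)=\mathbb E|\phi-\phi_i|^2 .$$
Then $r\le K\cdot\mathrm{Err}$ and $\mathbb E|h-\phi_i|^2=r+d_i(s)$.

*Step 1: choice of $s$.* Apply Proposition 2.2 conditionally on $W_i$ and conditionally on $W$, and subtract:
$$\int_0^\infty d_i(s)\,ds=2I(h;M_i\mid W_i)\le2b .$$
So for any $0<s_0\le1/2$ there is $s\in[s_0,2s_0]$ with $\bar d:=n^{-1}\sum_id_i(s)\le2b/s_0$. Fix such an $s$.

*Step 2: the estimate correlates with the inputs.* Given $x$, the pair $(W,Y)$ is independent of $\theta$. Also $h-n\mathbb E[\theta\mid x]=(Kh-n\mathbf 1)/(n+K)$. Hence $\mathbb E\langle h-\phi,h-n\theta\rangle=Kr/(n+K)$. Since $\mathbb E\langle h,h-n\theta\rangle=n(1-\mathbb E|\theta|^2)$ and $K\ge3$,
$$\frac1n\sum_i\mathbb E\langle\phi,e_{x_i}-\theta\rangle=\frac{K-1}{K+1}-\frac{Kr}{n(n+K)}\ge\frac14 . \tag{4}$$

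*Step 3: the part carried by $M_i$.* Let $p$ be the posterior of $x_i$ given $(\theta,x_{-i},W,Y)$. Given $x_{-i}$, observing $Y$ is equivalent to observing $\sqrt s\,e_{x_i}+G$. Lemma 2.1 followed by Lemma 2.2 gives
$$\mathbb E|p-\theta|^2=\mathbb E|p|^2-\mathbb E|\theta|^2\le e^{2s}\big((1+6\epsilon^2)\mathbb E|\theta|^2+4\delta\big)-\mathbb E|\theta|^2\le\frac{C(s+\epsilon^2)}K .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\phi-\phi_i,e_{x_i}-\theta\rangle=\mathbb E\langle\phi-\phi_i,p-\theta\rangle\le\sqrt{C\,d_i(s)\,(s+\epsilon^2)/K}. \tag{5}$$

*Step 4: the remaining part.* By non-signaling, the posterior of $x_i$ given $(\theta,x_{-i},W_i)$ is $\theta$. Let $p'$ be its posterior after also observing $Y$. Lemma 2.2 gives $\mathbb E|p'-\theta|^2\le Cs/K$. The vector $h_{-i}=h-e_{x_i}$ satisfies $\mathbb E\langle h_{-i},e_{x_i}-\theta\rangle=0$. Therefore
$$\mathbb E\langle\phi_i,e_{x_i}-\theta\rangle=\mathbb E\langle\phi_i-h_{-i},p'-\theta\rangle\le\sqrt{2\,(r+d_i(s)+1)\,Cs/K}. \tag{6}$$

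Add (5) and (6), average over $i$ using concavity, and compare with (4). With the bounds on $\bar d$, $r$ and $s$, this gives an absolute constant $c_1>0$ such that
$$c_1\le\frac{b\epsilon^2}{s_0K}+\frac bK+s_0\,\mathrm{Err}.$$
We may assume $K\ge6b/c_1$. Then $s_0=3b\epsilon^2/(c_1K)$ is at most $1/2$, and the first two terms sum to at most $c_1/2$. Thus $\mathrm{Err}\ge c_1^2K/(6b\epsilon^2)$. ∎

## 5 Related Work

**Communication in private frequency estimation.** The closest lower bound is due to Chen, Özgür, Cormode and Bharadwaj [5]. For large domains they determine the cost of central accuracy up to logarithmic factors. They require perfectly secure aggregation, in which the view reveals nothing beyond the exact sum. Theorems 4.1 and 4.2 assume only that the view is differentially private. Communication trade-offs are also known for local DP [16] and for a trusted server [7].

**Lower bounds from collusion.** Beimel, Nissim and Omri [3] and Chan, Shi and Song [4] prove $\sqrt n$-type bounds for the local model and for protocols with few links. In the latter case, a user's neighbors join the coalition and the problem reduces to the local model. Here no coalition is available. Step 1 of Theorem 4.1 replaces it by a count of leaked bits.

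**Shared randomness.** Our classical model is the private simultaneous messages model of Feige, Kilian and Naor [17], with DP in place of simulation. Lower bounds in that literature, such as [18], use the requirement that inputs with equal outputs have indistinguishable views. DP imposes no such requirement on distant inputs. Correlated Gaussian noise is analyzed by Vithana, Cadambe, Calmon and Jeong [8], with full $d$-dimensional messages. Averaging over exchanged inputs, as in (2), is a standard device of Efron–Stein type.

**Entanglement.** Grover [19] estimates a scalar mean with entangled processors that send classical bits. Zhuang, Zhang and Shapiro [9] use the squeezed state of Section 3.2 with real-valued measurements. Cornelissen, Hamoudi and Jerbi [20] study multivariate means with quantum oracle access. Gavinsky, Kempe, Regev and de Wolf [21] separate entanglement from shared randomness exponentially in the simultaneous message model, for a specially constructed relation.

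Algorithm 2 also borrows two coding ideas. One is to send an index into a random codebook [10]. The other is to sample a joint law through a low-rank approximation of its square root [11]. To our knowledge, the short-outcome measurement that preserves noise cancellation is new, as are the resulting separations for frequency and mean estimation.

## 6 Conclusion

For one-message private frequency estimation in the stated parameter range, shared randomness cannot remove the $\sqrt n$ growth of the error, even when nobody colludes with the server. Entanglement can, and its optimal mean squared error is $\Gamma$ up to logarithmic factors.

Two questions remain open. The classical sampling term lies between $n/b^2$ and $\tilde O(n/b)$, so we have not shown that two-stage sampling is exactly optimal. The entangled protocol uses ideal continuous-variable states and public codebooks of size exponential in $b$, and we have not studied how to implement it efficiently or under noise.
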